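# Learning to Offload I.I.D. Samples with a Gap: Regret Is Logarithmic Exactly When the Star Number Is Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hierarchical inference* (HI), a device either labels a sample itself or pays to offload it, and only offloaded samples return feedback. For binary classification with asymmetric costs, logarithmic regret is known when the class probability is monotone in a score with finitely many values. We determine which shape constraints give this rate. A shape constraint says that the superlevel sets of the class probability lie in a known class $\mathcal H$. We assume i.i.d. samples, an offloading cost low enough for offloading to be useful, and a small gap $\Delta>0$ between the expected costs of offloading and of each local decision.

If $\mathcal H$ has finite star number $s$, the minimax regret for $T\ge(s/\Delta)^4$ is $(s/\Delta)\log T$, up to cost-dependent constants and a factor polylogarithmic in $s/\Delta$. The algorithm that attains it knows neither $\Delta$, $T$, the sample distribution, nor the offloading cost. If the star number is infinite, the regret for fixed $\Delta$ is $\widetilde\Theta(\sqrt T)$ when the VC dimension is finite, and linear otherwise. We make no claim of computational efficiency.

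## 1. Introduction

An edge device with a compact classifier can send difficult samples to an accurate server, at a price. When false positives and false negatives carry different penalties, it has three options for each sample: declare class 0, declare class 1, or offload. The best option depends on the true class probability and on the mean offloading cost. Both must be learned from the samples that the device offloads.

Moothedath et al. (2026) obtain $O(T^{2/3})$ regret without structural assumptions. Anonymous (2026), our starting point, assumes that the class probability is non-decreasing in a quantized confidence score, and proves $O(\log T)$ regret for the policy HI-LCB-2D. However, that policy tests every score level separately, and its bound has one term for each level that should be handled locally. The logarithmic rate therefore rests on having finitely many levels, each with a positive gap. The result does not cover continuous scores, and its bound can grow exponentially with the number of confidence signals.

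The underlying question remains: which knowledge about the class probability makes logarithmic regret possible, and at what coefficient? *For i.i.d. samples with a gap, we answer this for every constraint on superlevel sets.*

### 1.1. Contributions

We work with i.i.d. samples, in the cost regime where the optimal policy has two thresholds (Section 3).

- We propose HI-Audit (Section 4). On a class with star number $s$ and an instance with gap $\Delta$, its regret is $O\big((s/\Delta)\log^5(2s/\Delta)\log T\big)$ for fixed penalties (Theorem 5.1). There is a single factor of $\log T$, and no further factor for the number of score levels, the VC dimension, or the size of the class.
- We show that this is optimal for every class up to the factor $\log^5(2s/\Delta)$, for small $\Delta$ and large $T$ (Theorem 5.2).
- We show that, for a fixed small gap, the only rates are $\Theta(\log T)$, $\widetilde\Theta(\sqrt T)$ and $\Theta(T)$ (Theorem 5.3).

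*Remark* 1.1 (Technical Novelty). The usual analysis of hypothesis elimination loses twice. It multiplies $s$ by a dimension term, and it pays for confidence $1-1/T$ at each of $\log T$ scales. We remove the first loss with an entropy argument that certifies individual labels from noisy data. We remove the second by never treating a decision as final. The current classifier is repeatedly audited on a small region that, with constant probability, exposes any errors lying elsewhere.

### 1.2. Related Work

**Online learning for hierarchical inference.** Al-Atat et al. (2024) and Moothedath et al. (2026) give polynomial regret for general sequences. Chattopadhyay et al. (2025) and Anonymous (2026) give logarithmic regret for one quantized, monotone score.

**Star number.** Hanneke & Yang (2015) introduced the star number and showed that it governs label complexity in active learning. Their bound for bounded noise is linear in $s$, with further factors polylogarithmic in the inverse accuracy and confidence parameters. It simulates repeated queries using a large unlabeled pool. For contextual bandits with a gap, Foster et al. (2021) relate polylogarithmic regret to the star number. Given a finite, well-specified regression class $\mathcal F$, their bound has order $(s/\Delta)\log|\mathcal F|$, up to factors in $\log T$ and the number of arms. The qualitative role of the star number is due to these works. Our contribution is the exact order in $T$, together with the nearly exact coefficient.

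**Censored feedback.** Gangrade et al. (2021) study feedback that arrives only on abstention. Raman et al. (2024) classify mistake rates for apple tasting on adversarial sequences.

**Borrowed techniques.** Lemma A.1 adapts the entropy method of Gilmer (2022), which Brakensiek & Guruswami (2025) applied to set systems without large stars for code sparsification. Minimal specifying sets were used for active learning by Hanneke (2007), and the leave-one-out bound in Lemma A.2 follows Hanneke (2016). Retreating after a failed test comes from noisy binary search (Feige et al., 1994; Karp & Kleinberg, 2007).

## 2. System Model and Problem Formulation

**Per-sample decision.** Pairs $(x_t,y_t)\in\mathcal X\times\{0,1\}$ are i.i.d., with $x_t\sim\mu$ and $\mathbb P\{y_t=1\mid x_t\}=f(x_t)$. The observation $x_t$ may be a score, several scores, or a feature vector. On seeing it, the device accepts class 0, accepts class 1, or offloads.

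**Costs and feedback.** A false positive costs $\delta_1\in(0,1]$ and a false negative costs $\delta_{-1}\in(0,1]$. Both are known. Offloading costs $\Gamma_t\in[0,1]$, which is i.i.d. with mean $\gamma$ and independent of the samples. An offload reveals $(y_t,\Gamma_t)$, and a local decision reveals nothing. The device does not know $\mu$, $f$ or $\gamma$. Write
$$\gamma^*=\frac{\delta_1\delta_{-1}}{\delta_1+\delta_{-1}},\qquad \kappa=\max\Big\{\frac{\delta_1}{\delta_{-1}},\frac{\delta_{-1}}{\delta_1}\Big\}.$$
We assume $\gamma\le\gamma^*$ throughout. Above $\gamma^*$ the oracle never offloads, and we do not treat that case.

**Shape constraints.** Let $\mathcal H$ be a known class of subsets of $\mathcal X$ containing $\emptyset$ and $\mathcal X$. We say that $f$ *has shape* $\mathcal H$ if $\{x:f(x)>\tau\}\in\mathcal H$ for every $\tau$. Monotonicity in a score is the case of upper half-lines. We identify sets with their $\pm1$-valued indicators and make the usual measurability assumptions.

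**Star number.** The star number $s\ge1$ of $\mathcal H$ is the supremum of all $k$ for which there are points $x_1,\dots,x_k$ and $h_0,h_1,\dots,h_k\in\mathcal H$ such that, for $1\le i,j\le k$,
$$h_i(x_j)\ne h_0(x_j)\iff i=j.$$
Put $\bar s=s+1$. For arbitrary signs $\sigma_j$ we have:

> **(S)** If $h_1,\dots,h_k\in\mathcal H$ satisfy $h_i(x_j)\ne\sigma_j\iff i=j$, then $k\le\bar s$.

To see this, use $h_k$ as $h_0$ on the first $k-1$ points.

**Regret.** The expected costs of the three actions are $L_0(x)=\delta_{-1}f(x)$, $L_1(x)=\delta_1(1-f(x))$ and $L_{\rm off}(x)=\gamma$. A policy taking actions $d_t$ has regret
$$R_T=\mathbb E\sum_{t=1}^T\Big(L_{d_t}(x_t)-\min_dL_d(x_t)\Big).$$
Logarithms are natural. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

## 3. Optimal Offline Policy

Define
$$g_0=\delta_{-1}f-\gamma,\qquad g_1=\gamma-\delta_1(1-f),\qquad \operatorname{gap}(x)=\min\{|g_0(x)|,|g_1(x)|\}.$$
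The oracle accepts class 0 where $g_0\le0$, accepts class 1 where $g_1>0$, and offloads elsewhere. This is the two-threshold rule of Moothedath et al. (2026). It depends only on the sets $h_a^*=\{g_a>0\}$, both of which lie in $\mathcal H$.

Suppose we have guesses $\hat c_0,\hat c_1\in\{+1,-1,?\}$ for $h_0^*(x)$ and $h_1^*(x)$. The *combined rule* offloads if either guess is "?". Otherwise it accepts class 0 if $\hat c_0=-1$, failing that accepts class 1 if $\hat c_1=+1$, and failing that offloads.

**Lemma 3.1** (Reduction to Signs). *The excess cost of the combined rule at $x$ is at most*
$$(1+\kappa)\sum_{a\in\{0,1\}}|g_a(x)|\,\mathbf 1\{\hat c_a\ne h_a^*(x)\}.$$

It therefore suffices to solve the following *sign game*. Samples $x_t\sim\mu$ have labels $Y_t\in\{\pm1\}$ with mean $g(x_t)$, and $h^*=\{g>0\}$ lies in $\mathcal H$. The learner outputs a sign or "?", and sees $Y_t$ only after "?", which we call a *query*. It loses $|g(x_t)|$ whenever its output differs from $h^*(x_t)$, including when it queries.

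## 4. Our Algorithm: HI-Audit

HI-Audit runs one copy of Algorithm 1 for each of $g_0,g_1$ and applies the combined rule. When copy 0 queries, it receives a random sign with mean $\delta_{-1}y_t-\Gamma_t$. When copy 1 queries, it receives a random sign with mean $\Gamma_t-\delta_1(1-y_t)$. Each copy is then playing the sign game.

**Randomization.** We attach to each sample a *mark*, an infinite sequence of independent uniform variables. Each randomized construction below reads a new coordinate of the mark. Randomized rules are thus functions of marked samples, whose law we also call $\mu$.

**Decoding.** The first ingredient labels a point from the noisy labels of other points, and almost never errs.

**Lemma 4.1** (Reliable Decoding). *Let $\mathcal C\subseteq\{\pm1\}^N$ be the set of patterns of $\mathcal H$ on a list of $N$ points, and let $M\ge2$. There is a randomized decoder $(i,(Y_j)_{j\ne i})\mapsto\hat c_i\in\{\pm1,?\}$, depending only on $\mathcal C$ and $M$, with the following property. Let $c\in\mathcal C$ and $a\in[0,1]^N$, and let the $Y_j$ be independent signs with means $c_ja_j$. Then for every $\Delta\in(0,1]$,*
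$$\sum_i\mathbb P\{\hat c_i=-c_i\}\le\frac1M,\qquad \sum_ia_i\,\mathbb P\{\hat c_i=?\}\le\frac{C\bar s\log^4(NM)}{\Delta}+\Delta\,|\{i:a_i<\Delta\}|.$$

A *phase* plays a rule $\psi$, with values in $\{\pm1,?\}$, for a set number of rounds. Afterwards $\psi$ is *refined* as follows. Its signs are kept. Where $\psi(x)=?$, we list $x$ and the samples queried in that phase in uniformly random order, and use the decoder's output at the position of $x$.

**Audit region.** Let $h$ be the current classifier, which need not lie in $\mathcal H$. For a finite set $S$ of samples, put
$$V(S)=\{h'\in\mathcal H:h'=h\text{ on }S\},\qquad \mathrm{DIS}(S)=\{x:h'(x)\ne h(x)\text{ for some }h'\in V(S)\}.$$
Given an *anchor set* $S_0$, call $Q$ a *certificate* if $V(Q)\subseteq V(S_0)$. Let $Q(S)$ be the certificate of least cardinality contained in $S$, with ties broken by the sum of one mark coordinate. Set $Q(S)=\emptyset$ if $S$ contains no certificate. For a *pool* $P$ of samples, define
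$$F(P)=\{x:x\in Q(P\cup\{x\})\}.$$
None of these objects uses labels.

**Design principle.** If $h$ is right on $S_0$, all its errors lie in $\mathrm{DIS}(S_0)$ and can be corrected there. If $h$ is wrong somewhere on $S_0$, every certificate contains an error, so errors appear in the small sets $F(P)$. The algorithm relearns both kinds of region. If the result disagrees noticeably with $h$, it raises an alarm and tries a larger region over a shorter epoch.

**Algorithm 1** HI-Audit (one copy)

**Require:** $\mathcal H$; $K=128\bar s^2$; $M_0$, the least power of two with $M_0\ge2K^2$.

**Initialize:** $h\equiv+1$ and $n=M=M_0$. Then repeat the following *epoch*.

1. Put $b=n/M$. If $b\le1$, the epoch is *global*: let $D$ be the whole space, let $S_1=\emptyset$, and go to step 3.
2. Predict with $h$, without querying, while recording disjoint sets of new samples: $S_0$ of size $b-1$, pools $P_1,\dots,P_K$ of size $Kb-1$ each, and $S_1$ of size $32Kb$. Put $D=\mathrm{DIS}(S_0)\cup\bigcup_kF(P_k)$.
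3. Let $\psi$ equal "?" on $D$ and $h$ elsewhere.
4. Run phases whose lengths double from $\max\{b,1\}$ up to $n$. Refine $\psi$ after each phase, with decoder parameter $M$.
5. Raise an *alarm* if $\psi(x)\ne h(x)$ for some $x\in S_1$, counting "?" as a disagreement. After an alarm, set $(n,M)\leftarrow(n/2,\,4M)$. Otherwise set $(n,M)\leftarrow(2n,\,\max\{M/2,M_0\})$.
6. Replace $h$ by $\psi$ wherever $\psi\ne?$.

## 5. Regret Analysis

**Theorem 5.1** (Upper Bound). *In the model of Section 2, let $f$ have shape $\mathcal H$, with $s<\infty$. For every $T\ge1$ and every $\Delta\in(0,1]$ such that*
$$\mu\{\operatorname{gap}<\Delta\}\le\frac{s}{T\Delta^2},\tag{1}$$
*the regret of* HI-Audit *satisfies*
$$R_T\le C\kappa\,\frac s\Delta\,\log^5\!\Big(\frac{2s}\Delta\Big)\log(2T).$$
*In particular, if $\operatorname{gap}\ge\Delta$ almost surely, the bound holds for all $T$.*

*Proof sketch.* Let $\Phi$ be $n$ times the expected one-round loss of $h$. An epoch costs $O(\Phi+(s/\Delta)\log^5M)$. With probability at least $7/8$, either $D$ contains every error of $h$ or an alarm halves $n$. Hence $\Phi$ contracts in expectation. Alarms are rare when $M$ is large, so the mean of $M$ stays polynomial in $s/\Delta$. The update rule allows only $O(\log T)$ epochs. The full proof is in Appendix B.2. □

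Condition (1) also covers instances without a gap. For $T\ge s$, the choice $\Delta=\sqrt{s/T}$ is always allowed and gives regret $\widetilde O(\sqrt{sT})$.

For the converse, fix $0<\gamma<\gamma^*$ and $0<\Delta\le\frac12\min\{\gamma,\gamma^*-\gamma\}$. Let $R_T^*$ be the minimax regret over instances with shape $\mathcal H$, mean cost $\gamma$, and $\operatorname{gap}\ge\Delta$ almost surely. In the next two theorems, $c,C>0$ depend only on $\delta_1,\delta_{-1},\gamma$.

**Theorem 5.2** (Lower Bound). *For every $T$ and every integer $1\le k\le\lceil s/2\rceil$,*
$$R_T^*\ge c\,\frac k\Delta\log\Big(1+\frac{T\Delta^2}{k^2}\Big).$$

**Theorem 5.3** (Three Regimes). *Let $v\le s$ be the VC dimension of $\mathcal H$.*

1. *If $s<\infty$ and $T\ge(s/\Delta)^4$, then $c\frac s\Delta\log T\le R_T^*\le C\frac s\Delta\log^5\!\big(\frac{2s}\Delta\big)\log T$.*
2. *If $s=\infty$, $v<\infty$ and $T\ge\Delta^{-2}$, then $c\sqrt T\le R_T^*\le C\sqrt{vT\log(T)/\Delta}$.*
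3. *If $v=\infty$, then $\Delta T/4\le R_T^*\le T$.*

*Remark* 5.4 (Contextual Bandits). Consider two arms $\pm1$ with rewards in $[0,1]$, i.i.d. contexts, an optimal policy in $\mathcal H$, and mean rewards that differ by at least $\Delta$. On "?", play a uniformly random arm and report a sign with mean (arm)×(reward). This is the sign game with $g$ equal to half the difference of the mean rewards. Algorithm 1 therefore has regret $O\big((s/\Delta)\log^5(2s/\Delta)\log T\big)$ there as well, without a regression model.

*Remark* 5.5 (Comparison with HI-LCB-2D). Our bound uses a single gap, which also concerns samples that should be offloaded. It therefore does not improve on the bound of Anonymous (2026) for every finite instance.

## 6. Examples

The table gives the rates of Theorem 5.3 for fixed costs and gap.

| Assumption on $f$ | Star number | Minimax regret |
|---|---|---|
| Monotone in one score, quantized or continuous | $\le2$ | $\Theta(\log T)$ |
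| Monotone in an unknown one of $k$ scores | $\le2k$ | $\Theta(\log T)$ |
| Monotone on a partial order of finite width $w$ | between $w$ and $2w$ | $\Theta(\log T)$ |
| Unimodal in a continuous score | $\infty$ | $\widetilde\Theta(\sqrt T)$ |
| Monotone in an unknown linear score on $\mathbb R^d$, $d\ge2$ | $\infty$ | $\widetilde\Theta(\sqrt T)$ |
| Monotone in each of two continuous scores | $\infty$ | $\Theta(T)$ |

For the first three rows, two star points must be incomparable if $h_0$ gives them the same sign and their witnesses $h_i$ are up-sets of the same order. Conversely, up-sets shatter every antichain, which also gives the last row. Intervals and halfspaces have finite VC dimension, but they can isolate any one of arbitrarily many points, on a line and on a circle respectively.

For example, two monotone scores with $N$ levels each define an order of width $N$. The optimal coefficient of $\log T$ is then $\widetilde\Theta(N/\Delta)$, although there are $N^2$ score pairs.

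## 7. Conclusions

For i.i.d. samples with a small gap and $0<\gamma<\gamma^*$, a shape constraint yields logarithmic minimax regret exactly when its star number is finite. The coefficient is $s/\Delta$ up to polylogarithmic factors. It remains open whether the factor $\log^5(2s/\Delta)$ can be removed, and for which classes the rate is attainable efficiently.

## A. Detailed Proofs for Regret Analysis

### A.1. Decoding

**Lemma A.1** (Entropy Bound). *Let $\mathcal C$ be as in Lemma 4.1, let $c$ be a random element of $\mathcal C$, and let $S\subseteq[N]$. Suppose there are signs $\sigma_i$ with $\mathbb P\{c_i\ne\sigma_i\}\le p$ for all $i\in S$, where $0<p\le1/2$. Then*
$$H(c_S)\le21\,p\,\bar s\log^2(N/p).$$

*Proof.* Let $X=\{i\in S:c_i\ne\sigma_i\}$, and consider all unions of possible values of $X$. Suppose these unions shatter a set $I$. For each $i\in I$, some union meets $I$ exactly in $\{i\}$, and hence so does some single value of $X$. By (S), $|I|\le\bar s$. Sauer's lemma then bounds the number of unions by $(N+1)^{\bar s}$.

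Let $Z$ be the union of $k=\lceil1/(4p)\rceil$ independent copies $X^1,\dots,X^k$ of $X$. Put
$$q_i^j=\mathbb P\{i\in X^j\mid X^j\cap[i-1]\},\qquad \pi_i=\prod_j(1-q_i^j).$$
The binary entropy satisfies $H_2(\pi)\ge\pi(1-\pi)$. By the chain rule, and because conditioning reduces entropy,
$$\bar s\log(N+1)\ge H(Z)\ge\sum_i\mathbb E\,H_2(\pi_i)\ge\sum_i\mathbb E\,\pi_i(1-\pi_i).$$
Since $1-\pi_i\ge\sum_jq_i^j\prod_{l\ne j}(1-q_i^l)$, we have
$$\pi_i(1-\pi_i)\ge\sum_jq_i^j(1-q_i^j)\prod_{l\ne j}(1-q_i^l)^2.$$
The copies are independent, $\mathbb E(1-q_i^l)^2\ge1-2p$, and $1-2p(k-1)\ge1/2$. Hence $u:=\sum_i\mathbb E\,q_i^1(1-q_i^1)$ satisfies $ku/2\le\bar s\log(N+1)$. This gives $u\le8p\bar s\log(N+1)$.

For $0<\beta\le1/2$, Gibbs' inequality applied to $\min\{q,1-q\}$ gives $H_2(q)\le2q(1-q)\log(1/\beta)+2\beta$. With $\beta=p/N$,
$$H(c_S)=\sum_i\mathbb E\,H_2(q_i^1)\le2u\log(N/p)+2p.$$
The claim follows from $2\le N+1\le N/p$. □

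*Proof of Lemma 4.1.* Put $B=4N^2M$ and $L=\lceil\log_2(NB)\rceil$, so that $L=O(\log(NM))$. For $\varepsilon\in(0,1]$, consider the game in which nature chooses $(c,a)$ and the decoder pays
$$\sum_i\Big[(a_i-\varepsilon)\,\mathbb P\{\hat c_i=?\}+B\,\mathbb P\{\hat c_i=-c_i\}\Big].\tag{2}$$
Because $\hat c_i$ does not use $Y_i$, this payoff is affine in each $a_j$ separately. Nature may therefore be restricted to $a\in\{0,1\}^N$, and the game is finite. Always answering "?" shows that its value is at most $N$.

We claim that the value is also at most $C\bar sL^4/\varepsilon$. We may assume $N\ge4L$. By von Neumann's minimax theorem, it suffices to achieve this bound on average under an arbitrary known prior on $(c,a)$.

**Information in one label.** Reveal the pairs $(i,Y_i)$ in a uniformly random order $i_1,\dots,i_N$, and let $\mathcal F_t$ be generated by the first $t$ pairs. For an unrevealed $i$, define the following under the posterior given $\mathcal F_t$: $\sigma_{t,i}$ is the more likely value of $c_i$, $p_{t,i}\le1/2$ is the probability of the other value, and $m_{t,i}$ is the mean of $a_i$.

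If $p_{t,i}>0$, the posterior means of $Y_i$ given $c_i=+1$ and given $c_i=-1$ differ by the sum of the two conditional means of $a_i$. This sum is at least $m_{t,i}$. Pinsker's inequality thus bounds the mutual information under the posterior:
$$I_t(c_i;Y_i)\ge\tfrac12p_{t,i}(1-p_{t,i})m_{t,i}^2\ge\tfrac14p_{t,i}m_{t,i}^2.\tag{3}$$

**Halving the error probability.** Let $r=\lfloor N/(2L)\rfloor\ge N/(4L)$. We construct deterministic times $0=t_1\le\dots\le t_L$ with $t_{\ell+1}<t_\ell+r$. We also construct $\mathcal F_{t_\ell}$-measurable sets $J_\ell$ of unrevealed indices on which $p_{t_\ell,i}\le2^{-\ell}$. Start with $J_1=[N]$.

Given $\mathcal F_{t_\ell}$, Lemma A.1 bounds the entropy of $c_{J_\ell}$ by $C2^{-\ell}\bar sL^2$. The next $r$ revealed pairs cannot carry more information about $c_{J_\ell}$ than this. Each revealed index is uniform among those remaining, so the chain rule and (3) give
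$$\sum_{t=t_\ell}^{t_\ell+r-1}\frac1{4N}\,\mathbb E\sum_{i\in J_\ell\text{ unrevealed at }t}p_{t,i}m_{t,i}^2\le C2^{-\ell}\bar sL^2.$$
Let $t_{\ell+1}$ be the value of $t$ with the smallest term. Among the indices of $J_\ell$ still unrevealed at that time, let $G_\ell$ contain those with $p_{t_{\ell+1},i}>2^{-\ell-1}$, and let $J_{\ell+1}$ contain the others. Then $\mathbb E\sum_{i\in G_\ell}m_{t_{\ell+1},i}^2\le C\bar sL^3$. Since $m-\varepsilon\le m^2/(4\varepsilon)$ for all $m$,
$$\mathbb E\sum_{i\in G_\ell}(a_i-\varepsilon)\le C\bar sL^3/\varepsilon.\tag{4}$$

**A decoder for the prior.** To decode index $i$, run this process with the order conditioned on $i_N=i$. As $t_L\le N/2$, the label $Y_i$ is never used. Output $\sigma_{t_L,i}$ if $i\in J_L$, and "?" otherwise.

The average of (2) is $N$ times the expected payment at $i_N$ under a uniformly random order. Given $\mathcal F_t$ and $(c,a)$, the index $i_N$ is uniform on the $N-t\ge N/2$ unrevealed indices. Hence the event $i_N\in G_\ell$ contributes at most twice the right side of (4). Wrong answers contribute at most $NB2^{-L}\le1$. Summing over $\ell$ proves the claim.

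**Combining the values of $\varepsilon$.** Take an optimal decoder for each power of two $\varepsilon\in[1/(4N),1/2]$. There are at most $2N$ of them. Each has payoff at most $N$, and so makes at most $2N/B$ expected errors. Run them all, and output the first answer that is a sign, or "?" if there is none. The expected number of errors is at most $4N^2/B=1/M$.

The second inequality of the lemma is trivial if $\Delta<1/N$. Otherwise choose the $\varepsilon$ in $(\Delta/4,\Delta/2]$, for which
$$a_i\le2(a_i-\varepsilon)+\Delta\mathbf 1\{a_i<\Delta\}.$$
The claim then gives the inequality for that decoder. The combined decoder answers "?" only when that decoder does. □

### A.2. One Epoch

Condition on the history before an epoch, so that $h,n,M$ are fixed. Write
$$\nu(S)=\int_S|g|\,d\mu,\qquad \mathcal E=\{h\ne h^*\},\qquad \Phi=n\,\nu(\mathcal E).$$
Let $W$ be the set on which the epoch's refinements assign a wrong sign, and let $U$ be the set on which the final $\psi$ equals "?". We assume $\mu\{|g|<\Delta\}\le s/(T\Delta^2)$, which follows from (1) for both $g_0$ and $g_1$.

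**Lemma A.2** (Size of the Audit Region). *For $j$ independent samples $S$, we have $\mathbb E\mu(\mathrm{DIS}(S))\le\bar s/(j+1)$. Given $S_0$, a pool $P$ of size $m-1$ satisfies*
$$\mathbb E\mu(F(P))\le\bar s/m,\qquad \mathbb E\big[\mu(F(P))^2\big]\le2\bar s^2/m^2.$$
*In particular, $\mathbb E\mu(D)\le2\bar s/b$ in a non-global epoch.*

*Proof.* Among $j+1$ samples, one that lies in DIS of the others has a witness in $\mathcal H$ differing from $h$ at that sample alone. By (S) there are at most $\bar s$ such samples. Exchangeability gives the first bound.

For each $x\in Q=Q(S)$, minimality provides a member of $V(Q\setminus\{x\})$ outside $V(S_0)$. On $Q$, it differs from $h$ exactly at $x$. Thus $|Q|\le\bar s$ by (S), and exchangeability gives the second bound.

For the third bound, take a set $Z$ of $m+1$ samples. Count the ordered pairs $(x,x')$ of distinct members with $x\in Q(Z\setminus\{x'\})$ and $x'\in Q(Z\setminus\{x\})$. Deleting a sample outside $Q(Z)$ does not change $Q(Z)$, so one member of each such pair lies in $Q(Z)$. Given that member, there are at most $\bar s$ choices for the other. At most $2\bar s^2$ of the $m(m+1)$ pairs qualify, and $\mathbb E[\mu(F(P))^2]$ is the probability that a fixed pair does. □

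**Lemma A.3** (Refinement). *We have $\mathbb E\mu(W)\le2/n$. Moreover, there is an absolute constant $C_1\ge1$ such that, with*
$$A=A(M)=C_1\bar s\log^4(M)/\Delta,$$
*the undecided set $U'=\{\psi=?\}$ after a phase of length $n'\le T$ satisfies $\mathbb E\nu(U')\le A/n'$.*

*Proof.* Add an independent test sample to the $n'$ samples of a phase. List in random order those on which the phase's rule is "?", and let $N$ be their number. Given the list, the labels are independent with means $h^*|g|$. The test sample occupies each position with probability $1/(n'+1)$.

By Lemma 4.1, the phase adds expected mass at most $1/(Mn')$ to $W$. Summing over the doubling lengths gives $\mathbb E\mu(W)\le2/(M\max\{b,1\})\le2/n$. The same lemma gives
$$\mathbb E\nu(U')\le\frac{C\bar s\,\mathbb E\log^4((N+1)M)}{n'\Delta}+\Delta\,\mu\{|g|<\Delta\}.$$
Here $\mathbb EN\le(n+1)\mathbb E\mu(D)\le4\bar sM$, in both global and non-global epochs. Hence $\mathbb E(N+1)\le M^2$. As $\log^4$ is concave on $[e^3,\infty)$, the first term is at most $C\bar s\log^4(M)/(n'\Delta)$. The second is at most $s/(n'\Delta)$. □

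**Lemma A.4** (Soundness of the Audit). *In a non-global epoch,*
$$\mathbb P\{h^*\notin V(S_0)\text{ and there is no alarm}\}\le1/8.$$

*Proof.* Put $m=Kb$, and let $P^+$ consist of $m$ fresh samples. The set $P^+$ fails to be a certificate only if $S_0$ meets $\mathrm{DIS}(P^+)$. By Lemma A.2, this has probability at most $\bar s/K\le1/256$. By Markov's inequality, outside an event of probability $1/128$, the anchor set is such that $P^+$ is a certificate with conditional probability at least $1/2$.

Fix such an $S_0$ with $h^*\notin V(S_0)$. Every certificate then meets $\mathcal E$. By exchangeability,
$$\mathbb E\mu(F(P_k)\cap\mathcal E)=\frac1m\,\mathbb E|Q(P^+)\cap\mathcal E|\ge\frac1{2m}.$$
The Paley–Zygmund inequality and Lemma A.2 show that $\mu(F(P_k)\cap\mathcal E)\ge1/(4m)$ with probability at least $1/(32\bar s^2)$. The pools are independent. So $\mu(D\cap\mathcal E)\ge1/(4m)$, except with probability $e^{-4}$.

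By Lemma A.3, $\mathbb P\{\mu(W)>1/(8m)\}\le16K/M\le1/32$. On $(D\cap\mathcal E)\setminus W$, the final $\psi$ is "?" or $h^*$, and so differs from $h$. Outside the exceptional events, this set has mass at least $1/(8m)$. The $32m$ independent samples of $S_1$ then miss it with probability at most $e^{-4}$. Finally, $1/128+1/32+2e^{-4}<1/8$. □

**Lemma A.5** (Loss and Drift). *The epoch's expected loss within the first $T$ rounds is at most $3\Phi+CA\log M$. If $n\le T$, the values $\Phi^+,M^+$ for the next epoch satisfy*
$$\mathbb E\Phi^+\le\tfrac34\Phi+3A,\qquad \mathbb EM^+\le\tfrac12M+M_0+\frac{128K}\Delta(\Phi+2A).\tag{5}$$
*In a global epoch, all terms containing $\Phi$ can be omitted.*

*Proof.* **Loss.** Step 2 takes at most $2K^2b\le n$ rounds, and step 4 takes at most $2n$. Predictions made with $h$ therefore cost at most $3\Phi$, and a global epoch makes none. Wrong decoded signs cost at most $2n\,\mathbb E\mu(W)\le4$. Queries in the first phase cost at most $2\bar s$, by Lemma A.2.

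A later phase that starts by round $T$ has length $2n'$ and follows a phase of length $n'\le T$. Its queries cost at most $2A$, by Lemma A.3. There are at most $\log_2M$ such phases.

**Drift of $\Phi$.** The errors of the new classifier lie in $W\cup U\cup(\mathcal E\setminus D)$. The last set is empty if the epoch is global or if $h^*\in V(S_0)$. The new value of $n$ is $n/2$ after an alarm and $2n$ otherwise. Lemmas A.3 and A.4 give
$$\mathbb E\Phi^+\le2n\Big(\frac2n+\frac An\Big)+\Big(\frac12+\frac28\Big)\Phi\le3A+\tfrac34\Phi.$$

**Drift of $M$.** A global epoch has no alarm. Otherwise, use $\{\psi\ne h\}\subseteq\mathcal E\cup U\cup W$. Every set $S$ satisfies $\mu(S)\le\nu(S)/\Delta+s/(n\Delta^2)$. A union bound over $S_1$ gives
$$\mathbb P\{\text{alarm}\}\le32Kb\Big(\frac{\Phi+A}{n\Delta}+\frac s{n\Delta^2}+\frac2n\Big)\le\frac{32K(\Phi+2A)}{M\Delta}.$$
Now use $M^+\le M/2+M_0+4M\,\mathbf 1\{\text{alarm}\}$. □

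## B. Proofs

### B.1. Proof of Lemma 3.1 (Reduction to Signs)

Relative to offloading, accepting class 0 costs $g_0$ and accepting class 1 costs $-g_1$. Moreover,
$$\delta_1g_0-\delta_{-1}g_1=(\delta_1+\delta_{-1})(\gamma^*-\gamma)\ge0.\tag{6}$$
Thus $g_0\le0$ implies $g_1\le0$, and $g_1>0$ implies $g_0>0$. This verifies the oracle's rule. Equation (6) also bounds the excess cost of offloading:
$$\max\{-g_0,g_1,0\}\le\kappa\min\{|g_0|,|g_1|\}.$$

If the combined rule offloads, either both guesses are correct signs and offloading is optimal, or this bound applies. If it accepts class $a$, either $\hat c_a$ is correct and the decision is optimal, or its excess cost is at most $|g_a|+\kappa|g_a|$. □

### B.2. Proof of Theorem 5.1 (Upper Bound)

By Lemma 3.1, it suffices to bound the loss of one copy.

**Number of epochs.** Suppose that the first $i$ epochs include $r$ with an alarm and $q=i-r$ without. The quantity $\log_2b$ starts at 0, falls by 3 after an alarm, and otherwise rises by 1 or 2. Alarms require $b\ge2$, so $\log_2b\ge-2$ always. Hence $2q-3r\ge-2$, and at the end of these epochs
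$$\log_2(n/M_0)=q-r=\frac{i+2(2q-3r)}5\ge\frac{i-4}5.$$
In particular, $n\ge M_0$ always. An epoch lasts at least $n$ rounds, so at most $5\log_2T+6$ epochs begin by round $T$.

**Size of $M$.** Let $\chi_i$ indicate that epoch $i$ begins by round $T$. An epoch's length is fixed at its start, so $\chi_{i+1}$ is known at the start of epoch $i$. Also $\chi_{i+1}\le\chi_i$, and $\chi_{i+1}=1$ implies $n_i\le T$, so that (5) applies.

Put $\lambda=1024K/\Delta$ and $\Psi=M+\lambda\Phi$. By (5),
$$\mathbb E\Psi^+\le\tfrac12M+\tfrac78\lambda\Phi+M_0+4\lambda A.$$
Since $\log^4M\le C\sqrt M$,
$$4\lambda A\le C\bar s^3\Delta^{-2}\sqrt M\le\tfrac38M+C(\bar s/\Delta)^6.$$
It follows that
$$\mathbb E[\chi_{i+1}\Psi_{i+1}]\le\tfrac78\,\mathbb E[\chi_i\Psi_i]+C(\bar s/\Delta)^6.$$
Initially $\Psi_1\le(1+\lambda)M_0\le C(\bar s/\Delta)^6$. By induction, $\mathbb E[\chi_iM_i]\le C(\bar s/\Delta)^6$ for all $i$.

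**Assembling the bound.** Write $\Lambda=\log(2s/\Delta)$. The functions $\log^4$ and $\log^5$ are concave on $[M_0,\infty)$. Jensen's inequality, applied to $\max\{\chi_iM_i,M_0\}$, gives
$$\mathbb E[\chi_iA(M_i)]\le Cs\Lambda^4/\Delta,\qquad \mathbb E[\chi_iA(M_i)\log M_i]\le Cs\Lambda^5/\Delta.$$
The first epoch is global, so $\Phi_1$ enters neither its loss nor the bound on $\Phi_2$. The first inequality of (5) then yields $\mathbb E[\chi_i\Phi_i]\le Cs\Lambda^4/\Delta$ for all $i\ge2$. By Lemma A.5, each epoch contributes expected loss at most $Cs\Lambda^5/\Delta$. Multiplying by the number of epochs completes the proof. □

### B.3. Proof of Theorem 5.2 (Lower Bound)

Since $2k-1\le s$, there are $k$ star points $z_1,\dots,z_k$, with witnesses $h_1,\dots,h_k$, on which $h_0$ is constant. Let $\mu$ be uniform on these points, and let $\Gamma_t=\gamma$.

Suppose first that $h_0=-1$ on them. Put $p_\pm=(\gamma\pm\Delta)/\delta_{-1}$. Let $f_0\equiv p_-$, and let $f_i$ equal $p_+$ on the set $h_i$ and $p_-$ elsewhere. All these functions have shape $\mathcal H$. They satisfy $g_0=\pm\Delta$ and, by (6), $g_1\le-\Delta$. Accepting class 0 is optimal at $p_-$, offloading is optimal at $p_+$, and every other action loses at least $\Delta$. The values $p_\pm$ are bounded away from 0 and 1 in terms of the costs, so the divergence between their Bernoulli laws is at most $C\Delta^2$.

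Let $R$ be a policy's largest regret on these $k+1$ instances. Under $f_0$, some point $z_i$ is offloaded at most $R/(k\Delta)$ times in expectation. By the chain rule, the divergence between the histories under $f_0$ and $f_i$ is at most $C\Delta R/k$.

The Bretagnolle–Huber inequality states that $P(G)+P'(G^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $G$. Applied at round $t$, it gives
$$\mathbb P_0\{d_t\ne0\mid x_t=z_i\}+\mathbb P_i\{d_t=0\mid x_t=z_i\}\ge\tfrac12e^{-C\Delta R/k}.$$
Multiplying by $\Delta/k$ and summing over $t$ yields $2R\ge\frac{T\Delta}{2k}e^{-C\Delta R/k}$. With $u=\Delta R/k$, this implies
$$1+T\Delta^2/k^2\le1+4ue^{Cu}\le e^{(C+4)u},$$
which is the claim.

If $h_0=+1$ on the points, use the upper threshold. Let $f_0\equiv1-(\gamma-\Delta)/\delta_1$. Let $f_i$ equal $f_0$ on the set $h_i$ and $1-(\gamma+\Delta)/\delta_1$ elsewhere. Now $g_1=\pm\Delta$ and $g_0\ge\Delta$, and the same argument applies with the classes exchanged. □

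### B.4. Proof of Theorem 5.3 (Three Regimes)

**Finite star number.** The upper bound is Theorem 5.1. For the lower bound, take $k=\lceil s/2\rceil$ in Theorem 5.2 and note that $T\Delta^2/k^2\ge\sqrt T$.

**Infinite star number and finite VC dimension.** For the lower bound, take $k=\lfloor\Delta\sqrt T\rfloor$. For the upper bound, we use a result of Massart & Nédélec (2006). If $h^*\in\mathcal H$ and $|g|\ge\Delta$, then the empirical risk minimizer $\hat h$ on $n$ labeled samples satisfies
$$\mathbb E\,\nu\{\hat h\ne h^*\}\le\frac{Cv\log(2n)}{n\Delta}.$$
In each sign game, query the first $n=\min\{T,\lceil\sqrt{vT\log(T)/\Delta}\rceil\}$ samples and then play $\hat h$. The loss is at most $n+CTv\log(2n)/(n\Delta)$, and also at most $T$. Lemma 3.1 gives the claim.

**Infinite VC dimension.** Let $\mu$ be uniform on $2T$ shattered points. Choose a set in $\mathcal H$ whose trace on these points is uniformly random. Let $f$ equal $p_+$ on that set and $p_-$ elsewhere.

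In each round, the point is new with probability at least $1/2$. Its value of $f$ is then uniform on $\{p_-,p_+\}$ and independent of the past, so every action has expected excess cost at least $\Delta/2$. Hence $R_T^*\ge\Delta T/4$. The upper bound holds because all costs lie in $[0,1]$. □
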